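# GREEDY MMD WITHOUT REPLACEMENT: THE EXACT WORST-CASE EXPONENT AT EVERY ANGLE BETWEEN COMPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis shows that greedy maximum mean discrepancy (MMD) selection without replacement separates a sample from $\theta P+(1-\theta)Q$ at rate $N^{-1/2}\log N$, provided that $\theta$ is known, the supports are compact, and the centred features of $Q$ are orthogonal to those of $P$. We determine how much of this rate survives when the right angle is replaced by an arbitrary angle $\beta>0$. For the energy kernel, bounded supports, two samples of size $N$ and a fixed known $\theta$, the worst-case error over all dimensions is $N^{-(1-\kappa(\beta))/2+o(1)}$, where $\kappa(\beta)$ is an explicit elliptic modulus. The exponent is positive at every angle, tends to zero with the angle, and equals $1/2$ only under exact orthogonality. The lower bound uses independent samples from high-dimensional distributions that depend on $N$, and it holds for every stopping rule. Under orthogonality, the logarithm can be removed from the errors of both groups.

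## 1 INTRODUCTION

In mixture separation, one observes a reference sample from $P$ and an unlabelled pool from $\theta P+(1-\theta)Q$. The task is to divide the pool into two groups that resemble $P$ and $Q$. Anonymous (2027) analyses a greedy solution, which repeatedly takes the unused pool point that best reduces the energy distance to the reference sample. The rule is related to kernel herding (Chen et al., 2010) and greedy MMD quantization (Teymur et al., 2021). Unlike those methods, it can run out of the points it needs.

For targets of general support, that analysis controls depletion through a projection condition. If the centred features of $Q$ are orthogonal to those of $P$ and the selection stops at the right size, both groups have error $O_{\mathbb P}(N^{-1/2}\log N)$. If the projections have size $\zeta>0$, the bound acquires a term $\zeta\log(e/\zeta)$ that does not vanish with $N$. The accompanying experiments show no such deterioration. This leaves open whether orthogonality is needed for the rate or only for its proof.

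We answer this question by finding the worst-case exponent as a function of the angle between the two feature spans. Orthogonality is unnecessary for consistency, but it is necessary for a uniform root-$N$ rate. The slowdown comes from feedback. Once some points of $P$ are exhausted, the algorithm substitutes points of $Q$. Correcting these substitutes exhausts further points of $P$, and the cycle repeats on ever shorter time scales.

We prove three results, for fixed $\theta$ and supports of joint diameter at most one.

- **An upper bound at every angle.** If the feature spans meet at angle at least $\beta$ and $\theta$ is known, both groups have expected error $O(N^{-\rho/2})$ for every $0<\rho<1-\kappa(\beta)$. The constant does not depend on the dimension or the distributions.
- **A matching lower bound.** For every $\beta<\pi/2$ and $\rho>1-\kappa(\beta)$, we construct such pairs $(P_N,Q_N)$, in dimension at most $N^4$, on which every cut of the greedy ordering has total error at least $N^{-\rho/2}$ with probability tending to one.
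- **The exact order under orthogonality.** Under the original projection condition and with known $\theta$, both errors are $O(N^{-1/2}+\zeta)$. The logarithmic factor, whose necessity was left open, is therefore not needed for these errors.

## 2 PROBLEM SETUP

### 2.1 Mixture Model and Greedy Selection

Fix $\theta\in(0,1)$. We observe $N_1$ independent draws from $P$ and, independently, a pool $z_1,\dots,z_{N_2}$ of independent draws from $\mathsf M=\theta P+(1-\theta)Q$. Let $\Phi:\mathbb R^d\to\mathcal H$ be the feature map of the energy kernel, which satisfies
$$\|\Phi(z)-\Phi(z')\|^2=\|z-z'\|_2$$
(Sejdinovic et al., 2013). Write $\mu_P,\mu_Q,\mu_{\mathsf M}$ for the mean embeddings, and $\widehat\mu(S)$ for the average of $\Phi(z_i)$ over $i\in S$.

For points $x_1,\dots,x_n$ and a target $u$ in a real Hilbert space, put
$$\mathrm{err}(S)=\Big\|u-\frac1{|S|}\sum_{i\in S}x_i\Big\|.$$
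The greedy rule starts from $S_0=\varnothing$. It obtains $S_{k+1}$ by adding an index $i\in R_k:=[n]\setminus S_k$ that minimizes $\mathrm{err}(S_k\cup\{i\})$. All our results allow arbitrary tie breaking. In the mixture problem, $x_i=\Phi(z_i)$ and $u$ is the mean feature of the reference sample.

We measure the cut at $1\le k<N_2$ by
$$T_k:=\|\widehat\mu(S_k)-\mu_P\|+\|\widehat\mu(R_k)-\mu_Q\|,$$
and write $k_\theta=\mathrm{round}(\theta N_2)$. With $\alpha_k=k/N_2$, the two errors are linked by the identity (Anonymous, 2027, Equation (12))
$$\alpha_k(\widehat\mu(S_k)-\mu_P)+(1-\alpha_k)(\widehat\mu(R_k)-\mu_Q)=\widehat\mu([N_2])-\mu_{\mathsf M}+(\theta-\alpha_k)(\mu_P-\mu_Q).\tag{1}$$

### 2.2 The Angle Between the Components

Two subspaces *meet at angle at least* $\beta\in(0,\pi/2]$ if $|\langle p,y\rangle|\le\cos\beta\,\|p\|\|y\|$ for all $p$ in the first and $y$ in the second. In that case $\|p\|,\|y\|\le\|p+y\|/\sin\beta$. Define
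$$\mathcal L_P=\overline{\mathrm{span}}\{\Phi(x)-\mu_P:x\in\operatorname{supp}P\},\qquad \mathcal L_Q=\overline{\mathrm{span}}\{\Phi(z)-\mu_P:z\in\operatorname{supp}Q\}.$$

**Assumption 1.** The set $\operatorname{supp}P\cup\operatorname{supp}Q$ has Euclidean diameter at most one.

**Assumption 2.** The subspaces $\mathcal L_P$ and $\mathcal L_Q$ meet at angle at least $\beta$.

Let $\mathcal C(\beta)$ be the class of pairs $(P,Q)$, in any finite dimension, that satisfy both assumptions. The projection condition of Anonymous (2027) is
$$\operatorname*{ess\,sup}_{z\sim Q}\|\Pi_{\mathcal L_P}(\Phi(z)-\mu_P)\|\le\zeta.\tag{2}$$
Its case $\zeta=0$ is Assumption 2 with $\beta=\pi/2$.

### 2.3 The Exponent

Let $K(\kappa)$ be the complete elliptic integral of the first kind with modulus $\kappa$, and let $K'(\kappa)=K(\sqrt{1-\kappa^2})$. The function $\sigma(\kappa):=\pi K(\kappa)/K'(\kappa)$ increases from $0$ to $\infty$ on $(0,1)$. Define $\kappa(\beta)$ by
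$$\cosh\sigma(\kappa(\beta))=\frac1{\sin\beta},\qquad\kappa(\pi/2)=0.\tag{3}$$
Jacobi's product for the modulus (Whittaker & Watson, 1927) gives, for $\beta<\pi/2$,
$$\kappa(\beta)=\prod_{j\ge1}\left(\frac{1-\tan^{2j-1}(\beta/2)}{1+\tan^{2j-1}(\beta/2)}\right)^4.$$
Our proofs use only (3).

## 3 WORST-CASE RATES FOR MIXTURE SEPARATION

### 3.1 An Upper Bound at Every Angle

We begin with a deterministic statement.

**Theorem 1.** *Let $\beta\in(0,\pi/2]$ and $0<\rho<1-\kappa(\beta)$. Let $\mathcal L_P,\mathcal L_Q$ be any closed subspaces of a real Hilbert space that meet at angle at least $\beta$. Let $u,x_1,\dots,x_n$ have norm at most one, and let $I\subseteq[n]$ have size $M\ge1$. Suppose that $u\in\mathcal L_P$, that $x_i\in\mathcal L_P$ for $i\in I$, and that $x_i\in\mathcal L_Q$ otherwise. Put*
$$\bar x_I=\frac1M\sum_{i\in I}x_i,\qquad\gamma=\|u\|+\|\bar x_I\|+M^{-1/2}.$$
*Then, with $C$ depending only on $\beta$ and $\rho$,*
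$$k\,\mathrm{err}(S_k)\le CM\gamma^\rho+2|k-M|,\qquad1\le k\le n.$$

The proof compares each greedy choice with all later choices. It adds these inequalities with weights built from a conformal map onto an ellipse.

**Corollary 2.** *Let $0<\rho<1-\kappa(\beta)$. For every $(P,Q)\in\mathcal C(\beta)$ and every possibly data-dependent $1\le\widehat k<N_2$,*
$$\mathbb E\,T_{\widehat k}\le C\Big\{\big(N_1^{-1/2}+N_2^{-1/2}\big)^\rho+\mathbb E|\alpha_{\widehat k}-\theta|\Big\},$$
*where $C$ depends only on $\beta$, $\rho$ and $\theta$.*

Both results are proved in Appendix A.

### 3.2 A Matching Lower Bound

**Theorem 3.** *Fix $\theta\in(0,1)$, $\beta\in(0,\pi/2)$ and $\rho>1-\kappa(\beta)$. For all large $N$ there is a pair $(P_N,Q_N)\in\mathcal C(\beta)$, with disjoint finite supports in dimension at most $N^4$, such that for $N_1=N_2=N$,*
$$\mathbb P\Big\{\min_{1\le k<N}T_k\ge N^{-\rho/2}\Big\}\longrightarrow1.$$
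*At $k=k_\theta$, the same lower bound holds for each of the two terms of $T_k$.*

The construction in Appendix B has $\Theta(\log N)$ stages. Each stage exhausts one type of $P$-point and one type of $Q$-point, and multiplies the error by a fixed factor. The first error comes from atoms that happen to occur in both samples.

Corollary 2 and Theorem 3 determine the exponent.

**Corollary 4.** *For fixed $\theta\in(0,1)$ and $\beta\in(0,\pi/2)$, and $N_1=N_2=N$,*
$$\sup_{(P,Q)\in\mathcal C(\beta)}\mathbb E\,T_{k_\theta}=N^{-(1-\kappa(\beta))/2+o(1)}.$$

The loss is due to the greedy rule. Trimming or padding the $P$-generated points to size $k_\theta$ gives a set with expected $\mathrm{err}$ of order at most $N^{-1/2}$. By (1), an exact minimizer of $\mathrm{err}$ among sets of that size therefore has expected total error $O(N^{-1/2})$ under Assumption 1 alone.

### 3.3 The Orthogonal Case

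**Proposition 5.** *Under Assumption 1 and condition (2), every possibly data-dependent $1\le\widehat k<N_2$ satisfies*
$$\mathbb E\,T_{\widehat k}\le C_\theta\big\{N_1^{-1/2}+N_2^{-1/2}+\zeta+\mathbb E|\alpha_{\widehat k}-\theta|\big\}.$$
*For $N_1=N_2=N$, the supremum of $\mathbb E\,T_{k_\theta}$ over $\mathcal C(\pi/2)$ has order exactly $N^{-1/2}$.*

The proof is in Appendix C.

## 4 EXAMPLES

**Values of the exponent.** Table 1 evaluates the exponent. As $\beta\to0$, it is asymptotic to $2\beta$. As $\beta\to\pi/2$, we have $\log\kappa(\beta)\sim-\pi^2/(2\cos\beta)$, so the loss near orthogonality is positive but extremely small.

Table 1: Worst-case exponent, rounded.

| $\beta$ | $90^\circ$ | $60^\circ$ | $45^\circ$ | $30^\circ$ | $10^\circ$ | $5^\circ$ |
|---|---|---|---|---|---|---|
| $(1-\kappa(\beta))/2$ | 0.5 | 0.4997 | 0.493 | 0.453 | 0.253 | 0.148 |

**Disjoint supports.** Any pair with disjoint compact supports in $\mathbb R^d$ has a positive angle. On signed measures of total mass zero in a fixed ball, the Fourier formula for energy distance (Székely & Rizzo, 2013) makes the energy norm equivalent to the $H^{-(d+1)/2}$ norm. Take a smooth cutoff $\chi$ equal to one on $\operatorname{supp}Q$ and zero on $\operatorname{supp}P$. The map $\nu\mapsto\chi\nu-(\int\chi\,d\nu)P$ is bounded in this norm, fixes $\mathcal L_Q$ and annihilates $\mathcal L_P$.

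**Perturbed circles.** In the rate experiment of Anonymous (2027), $P$ and $Q$ are uniform on two circles in $\mathbb R^4$, and (2) holds with $\zeta_N\to0$. Each point of the first circle is equidistant from all points of the second. By this fact and rotational symmetry, $\Phi(z)-\mu_Q$ is orthogonal to both $\mathcal L_P$ and $\mu_Q-\mu_P$ for $z\in\operatorname{supp}Q$. The cosine of the angle is thus at most $\zeta_N/\|\mu_Q-\mu_P\|\to0$. After rescaling, Corollary 2 bounds both errors by $N^{-1/2+o(1)}$. For $\zeta_N=N^{-1/4}$, this improves the earlier bound $N^{-1/4}\log N$ and agrees with the decay reported there.

## 5 RELATED WORK

**Greedy MMD selection.** The closest work is Anonymous (2027), from which we take the problem, the identity (1), and the idea of comparing a greedy step with the average unused $P$-point. Its sharpness examples are specified pools that attain terms in its inequalities. They do not give a slower rate under mixture sampling. Teymur et al. (2021) and Pronzato (2023) allow candidates to be reused, while Kim et al. (2016) and Shao et al. (2024) target the pool's own mean.

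**Kernel herding.** The herding residual contracts when the target is interior to the convex hull of the features (Chen et al., 2010; Bach et al., 2012). We use this mechanism in Lemma 9 to keep the algorithm on a prescribed bad trajectory.

**Sharp rates for greedy methods.** Klusowski & Siegel (2023) study sharp exponents for matching pursuit by building a dictionary around a prescribed sequence of residuals. Our lower bound has the same outline, but must also handle exhaustion, random counts and a specified kernel.

**Multipliers and conformal maps.** Adding time-shifted inequalities and testing the sum in the frequency domain is the method of Zames & Falb (1968). Exponentially weighted versions give convergence rates (Boczar et al., 2015; Lessard et al., 2016). Interpolation and conformal mapping similarly determine gain margins in control (Khargonekar & Tannenbaum, 1985). The ellipse in our proof is the numerical range of an oblique projection (Simoncini & Szyld, 2010), and its conformal map is classical (Nehari, 1952).

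## REFERENCES

Anonymous. Greedy MMD without replacement: Selecting and stopping for mixture separation. Under review at ICLR, 2027.

F. Bach, S. Lacoste-Julien, and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.

R. Boczar, L. Lessard, and B. Recht. Exponential convergence bounds using integral quadratic constraints. *IEEE CDC*, 2015.

Y. Chen, M. Welling, and A. Smola. Super-samples from kernel herding. *UAI*, 2010.

P. Khargonekar and A. Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Transactions on Automatic Control*, 30, 1985.

B. Kim, R. Khanna, and O. Koyejo. Examples are not enough, learn to criticize! Criticism for interpretability. *NeurIPS*, 2016.

J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.

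Z. Nehari. *Conformal Mapping*. McGraw-Hill, 1952.

L. Pronzato. Performance analysis of greedy algorithms for minimising a maximum mean discrepancy. *Statistics and Computing*, 33, 2023.

D. Sejdinovic, B. Sriperumbudur, A. Gretton, and K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Annals of Statistics*, 41, 2013.

Q. Shao et al. Enhancing semi-supervised learning via representative and diverse sample selection. *NeurIPS*, 2024.

V. Simoncini and D. B. Szyld. On the field of values of oblique projections. *Linear Algebra and its Applications*, 433, 2010.

G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143, 2013.

O. Teymur, J. Gorham, M. Riabiz, and C. J. Oates. Optimal quantisation of probability measures using maximum mean discrepancy. *AISTATS*, 2021.

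E. T. Whittaker and G. N. Watson. *A Course of Modern Analysis*, 4th edition. Cambridge University Press, 1927.

G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 1968.

## A MISSING PROOFS FOR SECTION 3.1

Throughout the appendices, $c$ and $C$ are positive constants that may change between lines. They depend only on $\beta$, $\rho$ and $\theta$. Complex inner products are linear in the first argument. Complexifying two subspaces preserves their angle.

### A.1 The Ellipse

**Lemma 6.** *Let $p$ and $y$ lie in complex subspaces that meet at angle at least $\beta$, with $\|p+y\|=1$. Then $\psi=\langle y,p+y\rangle$ satisfies $|\psi|+|1-\psi|\le1/\sin\beta$.*

*Proof.* Write $y=\psi(p+y)+v$ and $p=(1-\psi)(p+y)-v$, with $v\perp p+y$. If $v=0$, then $p=0$ or $y=0$, and the claim is immediate. Otherwise, the Gram determinant of $p$ and $y$ equals $\|v\|^2$, so
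$$\|v\|^2\ge\sin^2\beta\,(|\psi|^2+\|v\|^2)(\|v\|^2+|1-\psi|^2)\ge\sin^2\beta\,\|v\|^2(|\psi|+|1-\psi|)^2$$
by Cauchy–Schwarz. □

Given $\kappa\in(0,1)$, put
$$\alpha=\frac{\kappa}{1-\kappa},\qquad\sigma=\sigma(\kappa),\qquad J=[-1-2\alpha,-2\alpha].$$
Let $\mathcal E_\sigma=\{\psi:|\psi|+|1-\psi|<\cosh\sigma\}$. The Schwarz–Christoffel formula for a rectangle shows that
$$\Theta(z)=\frac{\pi}{iK'(\kappa)}\int_1^{1+z/\alpha}\frac{dv}{\sqrt{(1-v^2)(1-\kappa^2v^2)}}$$
maps the upper half-plane conformally onto $\{0<\Re\Theta<\pi,\ 0<\Im\Theta<2\sigma\}$. It sends $0,\,1,\,-1-2\alpha,\,-2\alpha$ to $0,\,\pi,\,\pi+2i\sigma,\,2i\sigma$. By symmetry, it sends the line $\Re z=-\alpha$ to $\Im\Theta=\sigma$.

Set $\phi=\cos^2(\Theta/2)$, so that $|\phi|+|1-\phi|=\cosh\Im\Theta$. By reflection, $\phi$ extends to a conformal map from the complement of $J$ in the Riemann sphere onto $\mathcal E_{2\sigma}$. It is real with negative derivative on $\mathbb R\setminus J$, and
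$$\phi(\{\Re z>-\alpha\})=\mathcal E_\sigma,\qquad\phi(0)=1,\qquad\phi(1)=0.\tag{4}$$
At infinity, $\phi(z)=\phi_\infty+\phi_1/z+O(z^{-2})$, where $\phi_\infty=(1-\cosh\sigma)/2<0$ and $\phi_1>0$.

### A.2 Weights for the Greedy Inequalities

**Lemma 7.** *Let $\kappa(\beta)<\kappa<1$ and $\alpha=\kappa/(1-\kappa)$. There are smooth bounded functions $m_P,m_Q\ge0$ on $[0,\infty)$, with $m_Q(\infty)=0$ and $|m_\bullet'(v)|\le Ce^{-2\alpha v}$, such that the transforms*
$$f_\bullet(z)=m_\bullet(0)+\int_0^\infty m_\bullet'(v)e^{-zv}\,dv,\qquad\bullet\in\{P,Q\},$$
*satisfy*
$$\Re\langle f_P(z)p+f_Q(z)y,\ p+y\rangle\ge\big(c-\alpha f_P(1)\big)\|p+y\|^2\tag{5}$$
*whenever $\Re z=-\alpha$ and $p,y$ lie in the complexifications of $\mathcal L_P,\mathcal L_Q$.*

*Proof.* For a pair of scalars $g=(g_P,g_Q)$, let $[g]$ be the operator $p+y\mapsto g_Pp+g_Qy$. Its norm is at most $C(|g_P|+|g_Q|)$.

*Step 1: an ideal pair.* Define
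$$G_P(z)=\frac{-\phi(z)}{z\phi'(z)},\qquad G_Q(z)=\frac{1-\phi(z)}{z\phi'(z)}.$$
Let $w=p+y$ be a unit vector, and let $\psi$ be as in Lemma 6. Since $\cosh\sigma>1/\sin\beta$, the point $\psi$ lies in a fixed compact subset of $\mathcal E_\sigma$. For $\Re z=-\alpha$, the number $-\phi'(z)$ is an outward normal to this convex set at $\phi(z)$, and $|\phi'(z)|\le C|z|^{-2}$. Hence
$$\Re\langle[zG(z)]w,w\rangle=\Re\,\frac{\phi(z)-\psi}{-\phi'(z)}\ge c|z|^2.\tag{6}$$

*Step 2: positivity.* Both functions are holomorphic off $J$, except that $G_P$ has a simple pole at zero with residue $-1/\phi'(0)>0$. At infinity,
$$G_\bullet(z)=\ell_\bullet(z)+O(1/z),\qquad\ell_\bullet(z)=b_\bullet-a_\bullet z,$$
where $b_\bullet$ is real, $a_P=-\phi_\infty/\phi_1>0$ and $a_Q=(1-\phi_\infty)/\phi_1>0$. In the upper half-plane,
$$G_P=\frac{\cot(\Theta/2)}{z\Theta'},\qquad G_Q=\frac{-\tan(\Theta/2)}{z\Theta'}.$$
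These expressions extend continuously to $J$. In the interior of $J$ we have $z<0$, $\Theta'<0$ and $\Im\Theta=2\sigma$. Both $\cot$ and $-\tan$ have negative imaginary part in the upper half-plane, so $\Im G_\bullet(\xi+i0)\le0$ on $J$. Cauchy's formula gives
$$G_\bullet=\ell_\bullet+h_\bullet,\qquad h_\bullet(z)=\int\frac{\nu_\bullet(d\xi)}{z-\xi}.$$
Here $\nu_\bullet$ is a finite positive measure with density $-\pi^{-1}\Im G_\bullet(\xi+i0)$ on $J$, and $\nu_P$ also has an atom at zero.

*Step 3: bounded weights.* For a large constant $\Lambda$, set
$$m_\bullet(v)=\int e^{\xi v}\nu_\bullet(d\xi)+\frac{\Lambda^2}{a_\bullet}e^{-(\Lambda-b_\bullet)v/a_\bullet}.$$
These functions have the stated sign and decay, and
$$f_\bullet(z)=\Lambda z+\widetilde f_\bullet(z),\qquad\widetilde f_\bullet(z)=\frac{z\ell_\bullet(z)}{1-\ell_\bullet(z)/\Lambda}+zh_\bullet(z).$$
We claim that $\Re\langle[\widetilde f(z)]v,v\rangle\ge c\|v\|^2$ on $\Re z=-\alpha$, uniformly for large $\Lambda$.

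The operator $[zh(z)]$ is bounded on this line. By (6), for large $|z|$ the operator $L=[z\ell(z)]$ satisfies $\Re\langle Lw,w\rangle\ge c|z|^2\|w\|^2$ and $\|L\|\le C|z|^2$. For large $\Lambda$ we have $\ell_\bullet\ne\Lambda$ on the line, so any $v$ can be written as $v=w-Lw/(\Lambda z)$. The first term of $[\widetilde f]$ sends $v$ to $Lw$, and
$$\Re\langle Lw,v\rangle=\Re\langle Lw,w\rangle+\frac{\alpha\|Lw\|^2}{\Lambda|z|^2}\ge\frac{c|z|^2}{(1+C|z|/\Lambda)^2}\|v\|^2.$$
This dominates the bounded term once $|z|$ and $\Lambda$ both exceed a fixed constant. On the remaining bounded segment, $\widetilde f\to zG$ uniformly as $\Lambda\to\infty$, and (6) applies. This proves the claim.

Finally, $\Re(\Lambda z)=-\alpha\Lambda$ and $f_P(1)-\Lambda\to G_P(1)=0$. A sufficiently large $\Lambda$ therefore gives (5). □

### A.3 Proof of Theorem 1

Take $\kappa=1-\rho$, so that $\rho(1+\alpha)=1$. Each step changes $\sum_{i\in S_k}(x_i-u)$ by at most $2$. It thus suffices to treat $k=M$, and we may assume $\gamma\le1$.

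*Step 1: the interpolated path.* For $j/M\le t<(j+1)/M$, let $x(t)$ be the point chosen at step $j+1$. Let $\chi(t)$ be the indicator that its index is outside $I$. On $[0,1]$, define
$$A(t)=\int_0^t(x-u),\qquad y(t)=\int_0^t\chi x,\qquad p=A-y,\qquad q(t)=\int_0^t\chi,\qquad\lambda=\langle A,A'\rangle.$$
Then $p\in\mathcal L_P$, $y\in\mathcal L_Q$ and $\mathrm{err}(S_M)=\|A(1)\|$. Expand the greedy comparison and use $\|A(t)-A(j/M)\|\le2/M$ to obtain
$$\langle A(t),x_i-u\rangle\ge\lambda(t)-\eta\qquad(i\in R_j),\qquad\eta:=6/M\le6\gamma^2.\tag{7}$$

Give each index weight $1/M$, spent at unit rate while it is being chosen. At time $t'$, the unspent weight in $I$ is $1-t'+q(t')$. The corresponding weighted sum of the vectors $x_i-u$ is
$$b(t')=\bar x_I-u-q(t')u-p(t')\in\mathcal L_P,\qquad\text{with }\|b(t')+p(t')\|\le2\gamma.$$
Summing (7) with these weights gives
$$\langle A(t),b(t')\rangle\ge(1-t'+q(t'))(\lambda(t)-\eta),\qquad t\le t'<1.\tag{8}$$
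Take $t'=t$ and use $\|p\|\le\|A\|/\sin\beta$. Then
$$\lambda(t)\le C\,\frac{\|A(t)\|^2+\gamma^2}{1-t+q(t)}.\tag{9}$$

*Step 2: reduction to an earlier time.* Let $\delta>0$ be a small constant, chosen in Step 4, and put $s_*=\max\{\gamma^\rho,q(1)/\delta\}$. Set $t_*=1-s_*$ if $s_*\le1/2$, and $t_*=0$ otherwise. It suffices to prove
$$\|A(t_*)\|\le C\gamma^\rho.\tag{10}$$
Indeed, $1-t_*\le2s_*$. If $s_*=\gamma^\rho$, the theorem follows from (10) and $\|A'\|\le2$. Otherwise, the denominator in (9) is at least $q(1)=\delta s_*$. Grönwall's inequality then shows that $\|A\|^2+\gamma^2$ grows by at most a factor $e^{C/\delta}$ on $[t_*,1]$. Since (10) is trivial for $t_*=0$, assume $s_*\le1/2$.

*Step 3: a modified ending.* Redefine the path on $[t_*,1]$ by $y'=0$ and $p'=b(t_*)/s_*$, keeping $A=p+y$ and $\lambda=\langle A,A'\rangle$. Now $\|p(1)\|\le2\gamma$. Let $E=|\lambda|+\eta+\gamma\|A\|$ before $t_*$, and set $E=\chi=0$ afterwards. For almost all $t\le t'$,
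$$\langle A(t),y'(t')\rangle\ge-E(t)\chi(t'),\qquad\langle A(t),p'(t')\rangle\ge\lambda(t)-\eta-E(t)(\chi(t')+\delta).\tag{11}$$
For $t'<t_*$, this follows from (7), because $y'=\chi x$ and $p'=(1-\chi)(x-u)-\chi u$. For $t<t_*\le t'$, it follows from (8) and $q(t_*)\le\delta s_*$. For $t\ge t_*$, the two left sides equal $0$ and $\lambda(t)$.

*Step 4: summing the inequalities.* Write $s=1-t$ and $v=\log\frac{1-t}{1-t'}$. With the weights of Lemma 7, define
$$\mathcal N=\int_0^1s^{2\alpha-1}\|A\|^2\,dt,\qquad\mathcal J=\int_0^1s^{2\alpha-1}\int_t^1\big\langle A(t),\,m_P(v)p'(t')+m_Q(v)y'(t')\big\rangle\,dt'\,dt.$$
Both integrals are finite. We have
$$\int_t^1m_P(v)\,dt'=sf_P(1),\qquad\int_0^1s^{2\alpha}\lambda\,dt=\alpha\mathcal N,\qquad\int_t^1(\chi+\delta)\,dt'\le2\delta s\quad(t<t_*).$$
Integration by parts also gives $\int_0^{t_*}s^{2\alpha}\lambda\ge0$, so $\int_0^{t_*}s^{2\alpha}|\lambda|\le2\int_0^{t_*}s^{2\alpha}\lambda_+$. By (9), it follows that $\int_0^1s^{2\alpha}E\le C(\mathcal N+\gamma^2)$. Thus (11) yields
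$$\mathcal J\ge\alpha f_P(1)\mathcal N-C\delta\mathcal N-C\gamma^2.\tag{12}$$

For an upper bound, regard $A,p,y$ as functions of $\tau=-\log s$, extended by zero to $\tau<0$. Put
$$\mathcal F_\bullet g(\tau)=m_\bullet(0)g(\tau)+\int_0^\infty m_\bullet'(v)g(\tau+v)\,dv.$$
Integrate by parts in $v$. Since $m_Q(\infty)=0$ and the terminal value of $p$ has norm at most $2\gamma$,
$$\mathcal J\le C\gamma\sqrt{\mathcal N}-\int_{\mathbb R}e^{-2\alpha\tau}\langle A,\mathcal F_Pp+\mathcal F_Qy\rangle\,d\tau.$$
The map $e^{-\alpha\tau}g\mapsto e^{-\alpha\tau}\mathcal F_\bullet g$ has Fourier multiplier $f_\bullet(-\alpha-i\omega)$. Plancherel's theorem and (5) give
$$\mathcal J\le C\gamma\sqrt{\mathcal N}+(\alpha f_P(1)-c)\mathcal N.\tag{13}$$

The constants in (12) and (13) do not depend on $\delta\le1$. For small $\delta$, the two bounds imply $\mathcal N\le C\gamma^2$. Hence some $t\in[1-2s_*,t_*]$ has $\|A(t)\|\le C\gamma s_*^{-\alpha}$. By (9) and Grönwall's inequality, the same bound holds at $t_*$ with a larger constant. Since $\gamma s_*^{-\alpha}\le\gamma^{1-\rho\alpha}=\gamma^\rho$, this proves (10). □

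### A.4 Proof of Corollary 2

Subtract $\mu_P$ from every feature and from the target. This changes no greedy choice. Let $I$ index the $P$-generated pool points and put $M=|I|$. When $M\ge1$, the hypotheses of Theorem 1 hold almost surely.

Consider the event on which $M\ge\theta N_2/2$ and $|\alpha_{\widehat k}-\theta|\le\min\{\theta,1-\theta\}/2$. Its complement has probability at most $C(N_2^{-1}+\mathbb E|\alpha_{\widehat k}-\theta|)$, and $T_{\widehat k}\le2$ always. On the event, Theorem 1 and (1) give
$$T_{\widehat k}\le C\big\{\gamma^\rho+\|u\|+|M/N_2-\theta|+|\alpha_{\widehat k}-\theta|+\|\widehat\mu([N_2])-\mu_{\mathsf M}\|\big\}.$$
An average of $m$ independent centred vectors of norm at most one has expected norm at most $m^{-1/2}$. Apply this to each sample mean, conditionally on $I$ for $\bar x_I$, and use Jensen's inequality. □

## B MISSING PROOFS FOR SECTION 3.2

Fix $\kappa$ with $\max\{0,1-\rho\}<\kappa<\kappa(\beta)$. We call $(v_i)$ a *Riesz family* if
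$$c\sum_i\lambda_i^2\le\Big\|\sum_i\lambda_iv_i\Big\|^2\le C\sum_i\lambda_i^2$$
for all finitely supported real coefficients. No constant below depends on $N$ or on the stage.

### B.1 A Self-Similar Family of Vectors

**Lemma 8.** *There are numbers $0<b<a<1$ with $a=b^\kappa$, an angle $\beta'>\beta$, and a Riesz family $(p_j,q_j)_{j\ge0}$ with the following properties. The spans of $(p_j)$ and $(q_j)$ meet at angle at least $\beta'$. The vectors*
$$U_l=\sum_{j\le l}(b^{l-j}p_j+a^{l-j}q_j)$$
*satisfy, for $j\ge1$ and $x\in\{p_j,q_j\}$,*
$$\langle U_l,x\rangle=0\quad(0\le l\le j),\qquad\langle U_{j+1},x\rangle\le-c.\tag{14}$$

*Proof.* We first construct a function $F$, holomorphic near the closed unit disc, with
$$F(a)=1,\qquad F(b)=0,\qquad0<F(0)<1,\qquad\max_{|w|=1}(|F|+|1-F|)<\frac1{\sin\beta}.\tag{15}$$
Take $\alpha$ and $\phi$ from Appendix A.1, where now $\cosh\sigma<1/\sin\beta$. For $h>0$ and $0<\xi<1$, set $a=e^{-\alpha h}$, $b=e^{-(1+\alpha)h}$ and
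$$F_h(w)=\frac12+\frac{\operatorname{artanh}(\xi w)}{\operatorname{artanh}\xi}\left\{\phi\Big(-\alpha+\frac{1-w}h\Big)-\frac12\right\}.$$
On the closed disc, the quotient has real part in $[-1,1]$, and its imaginary part tends to zero uniformly as $\xi\to1$. The ellipse $\mathcal E_\sigma$ is convex and symmetric about $1/2$. By (4), we can therefore fix $\xi$ so that $|F_h|+|1-F_h|\le1/\sin\beta-c$ for all $h$. Moreover, $F_h(0)=1/2$, while $F_h(a)\to1$ and $F_h(b)\to0$ as $h\to0$. For small $h$, the function $F=(F_h-F_h(b))/(F_h(a)-F_h(b))$ satisfies (15).

Let $dm$ be normalized arc length on the unit circle. Consider $\mathbb C^2$-valued functions with the real inner product $\Re\int f\cdot\bar g\,H\,dm$, where
$$H(w)=\frac1{|w-a|^2|w-b|^2}=\frac{w^2}{(w-a)(1-aw)(w-b)(1-bw)}.$$
For a small $\nu_0>0$, put $\nu=(|F||1-F|+\nu_0)^{1/2}$ and
$$X_l=w^l(1-F,-\nu),\qquad Y_l=w^l(F,\nu),\qquad l\ge0.$$
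At each $w$, the reciprocal squared sine of the angle between these two directions is
$$\frac{(|F|^2+\nu^2)(|1-F|^2+\nu^2)}{\nu^2}\le(|F|+|1-F|)^2+\nu_0.$$
By (15) and Cauchy–Schwarz, the spans of $(X_l)$ and $(Y_l)$ meet at angle at least some $\beta'>\beta$. Since $H$ and $\nu$ are bounded above and below, $(X_l,Y_l)$ is a Riesz family.

Set $p_j=X_j-bX_{j-1}$ and $q_j=Y_j-aY_{j-1}$, with $X_{-1}=Y_{-1}=0$. Since $a,b<1$, this change preserves the spans and the Riesz property. Also $U_l=X_l+Y_l=w^l(1,0)$. For $j\ge1$,
$$\langle p_j,U_l\rangle=\Re\int\frac{w^{j-l+1}(1-F)\,dm}{(w-a)(1-aw)(1-bw)},\qquad\langle q_j,U_l\rangle=\Re\int\frac{w^{j-l+1}F\,dm}{(w-b)(1-aw)(1-bw)}.$$
By (15), both integrands are holomorphic in the disc for $l\le j+1$, so the integrals equal their values at zero. These values vanish for $l\le j$. For $l=j+1$, they are $-(1-F(0))/a$ and $-F(0)/b$. □

### B.2 The Mixture

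**Parameters.** For large $N$, put
$$\delta=(\log N)^{-4},\qquad r=\delta^{12},\qquad\epsilon=\delta^2N^{-1/2},$$
$$\epsilon_l=\epsilon a^{-l},\qquad s_l=\tfrac9{10}(b/a)^l,\qquad t_l=1-s_l.$$
In this appendix, $n$ is the largest integer with $\epsilon_n/s_n\le r^2$. Then $n\asymp\log N$, and $a=b^\kappa$ gives
$$\epsilon_n\asymp\epsilon(r^2/\epsilon)^\kappa=N^{-(1-\kappa)/2+o(1)}.\tag{16}$$

Define $q_0',\dots,q_n'$ by the triangular system
$$q_l=q_l'+\frac1{2n}\sum_{l<j\le n}q_j'.\tag{17}$$
Its off-diagonal part has norm at most $1/2$, so $(p_j,q_j')_{j\le n}$ is a Riesz family. Since $q_j'-q_j\in\mathrm{span}\{q_i:i>j\}$, the relations (14) also hold for $x=q_j'$.

Adjoin unit vectors $e$ and $e'$, orthogonal to each other and to all previous vectors. Fix $B>0$ so large that $\cos\beta'+2\|U_0\|/B<\cos\beta$. The vectors $p_j,\ q_j',\ U_0+Be,\ e'$ still form a Riesz family.

**Types.** Each atom of the mixture has a type $i$, and each type has a *signal* $x_i$, as listed in Table 2. The types $(P,j)$ and $(Q,j)$ are called *rare*, and $j\in\{0,\dots,n\}$ is their *level*. Their nominal masses are
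$$m_{P,j}=\frac{\epsilon_j}{rs_j},\qquad m_{Q,j}=\frac1r\Big(\epsilon_j+\frac1{2n}\sum_{l<j}\epsilon_l\Big),$$
and these sum to at most $Cr$. The atoms of a given type are equally likely.

Table 2: Types in the construction.

| Type | Component | Signal | Probability within the component | Number of atoms |
|---|---|---|---|---|
| $(P,j)$ | $P$ | $rp_j$ | $m_{P,j}$ | $N^3$ |
| $+$ | $P$ | $-\epsilon(U_0+Be)/t_0$ | $(1-\sum_jm_{P,j})/2$ | $N$ |
| $-$ | $P$ | $\epsilon(U_0+Be)/t_0$ | $(1-\sum_jm_{P,j})/2$ | $N^3$ |
| $(Q,j)$ | $Q$ | $rq_j'$ | $\theta m_{Q,j}/(1-\theta)$ | $N^3$ |
| $\infty$ | $Q$ | $re'$ | the rest | $N^3$ |

The mean signal of $P$ is $\mu=\sum_jm_{P,j}rp_j$, and $\|\mu\|\le Cr^2$.

**Realization by the energy kernel.** We claim that
$$\Delta_{ii'}=2\|x_i-x_{i'}\|^2+\|x_i-x_{i'}\|^4$$
is a matrix of squared Euclidean distances. By Schoenberg's criterion, it suffices to show that $\sum\lambda_i\lambda_{i'}\Delta_{ii'}\le0$ whenever $\sum\lambda_i=0$.

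Expand the fourth power. The terms $\|x_i\|^4$ and $\|x_{i'}\|^4$ contribute zero to the sum, and every other term is at most $Cr^2\|x_i\|\|x_{i'}\|$ in absolute value. Hence
$$-\frac12\sum\lambda_i\lambda_{i'}\Delta_{ii'}\ge2\Big\|\sum\lambda_ix_i\Big\|^2-Cr^2\Big(\sum|\lambda_i|\|x_i\|\Big)^2.$$
The Riesz property bounds $r\sum_{i\ne\pm}|\lambda_i|+\epsilon|\lambda_+-\lambda_-|$ by $C\sqrt n\,\|\sum\lambda_ix_i\|$. Also $|\lambda_++\lambda_-|\le\sum_{i\ne\pm}|\lambda_i|$. Thus $\sum|\lambda_i|\|x_i\|\le C\sqrt n\,\|\sum\lambda_ix_i\|$, and the claim follows from $nr^2\to0$.

Choose points $\xi_i$ with squared distances $\Delta_{ii'}$. Place each atom $o$ of type $i$ at $(\xi_i,e_o/\sqrt2)$, where the *tags* $e_o$ are orthonormal. The dimension is at most $N^4$ for large $N$. Distinct atoms lie at Euclidean distance $1+\|x_i-x_{i'}\|^2$. Up to an affine isometry, their energy features are therefore exactly
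$$(x_i,\ e_o/\sqrt2).\tag{18}$$
We work in these coordinates. Shrinking the Euclidean space by one half enforces Assumption 1. It changes neither the angle nor the greedy order, and it divides all errors by $\sqrt2$.

**The angle.** The signal part of any $f\in\mathcal L_P$ is $f_0+\lambda(U_0+Be)$, with $f_0\in\mathrm{span}(p_j)$. Here $|\lambda|\le\|f\|/B$ and $\|f_0\|\le(1+\|U_0\|/B)\|f\|$. For $g_0\in\mathrm{span}(q_j,e')$, it follows that
$$|\langle f,g_0\rangle|\le(\cos\beta'+2\|U_0\|/B)\|f\|\|g_0\|.$$
Every $g\in\mathcal L_Q$ has the form $g_0+g_1-(\sum\lambda_i)\mu_P$. Here $g_0=\sum\lambda_ix_i$ is a combination of $Q$-signals, and $g_1$ is a combination of $Q$-tags, orthogonal to both $g_0$ and $\mathcal L_P$. Since $\|\mu_P\|\le Cr^2+N^{-1/2}$ and $|\sum\lambda_i|\le C\sqrt n\,\|g_0\|/r$, the last term has norm $o(1)\|g_0\|$. Assumption 2 therefore holds for large $N$.

### B.3 The Intended Trajectory

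In the rest of this appendix, let $M=\theta N$. A set of $j$ pool points has *mass* $j/M$, and step $j$ ends at *time* $j/M$. A rare type $i$ then has expected pool mass $m_i$. Endpoints of time intervals in the greedy process are rounded to this grid, which is harmless because $1/M=o(\delta^3s_n)$.

For each rare type, define a piecewise affine schedule $c_i^*$, starting from zero at $t_{-1}:=0$. At time $t_l$, types of level at most $l$ have $c_i^*=m_i$. For $j>l$, set
$$c^*_{P,j}(t_l)=t_lm_{P,j},\qquad c^*_{Q,j}(t_l)=\frac1{2nr}\sum_{l'\le l}\epsilon_{l'}.$$
By (17), the scheduled residual $A^*(t)=\sum_ic_i^*(t)x_i-t\mu$ satisfies
$$A^*(t_l)=s_l\sum_{j\le l}\frac{\epsilon_j}{s_j}p_j+\sum_{j\le l}\epsilon_jq_j=\epsilon_lU_l.\tag{19}$$

*Stage* $l$ is the interval $[t_{l-1},t_l]$, whose length is comparable to $s_l$. Let $c_i^l$ and $A^l$ be the affine extensions of $c_i^*$ and $A^*$ from this stage, and let $\pi_i$ be the slope of $c_i^l$. The slopes vanish at levels below $l$. At levels at least $l$, the definitions give
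$$\pi_i\ge\frac{c\,\epsilon_l}{nrs_l},\qquad\sum_i\pi_i\le Cr,\qquad m_i-c_i^l(t)\ge\frac{c\,\epsilon_l(t_l-t)}{rs_l}\quad\text{for }0\le t_l-t\le Cs_l.\tag{20}$$

### B.4 Samples and Scores

With probability tending to one, the following statements all hold.

1. The pool mass and reference frequency of every type are within $N^{-1/2}\log N$ of their expectations.
2. Across both samples, no atom outside type $+$ occurs twice, and no atom occurs more than $\log N$ times.
3. At least $M/8$ atoms of type $+$ occur in both samples.

The first follows from Hoeffding's inequality. The second follows from union bounds of size $O(1/N)$ and $N/\lceil\log N\rceil!$. For the third, the expected number of such atoms is asymptotic to $(1-e^{-1/2})(1-e^{-\theta/2})N\ge0.15M$, and the bounded differences inequality applies. We work on this event from now on.

Let $\widetilde\mu$ be the mean reference signal, so that $\|\widetilde\mu-\mu\|\le\delta^3\epsilon$. Let $c_i(t)$ be the mass of type $i$ actually selected by time $t\le1$, and put
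$$D(t)=\sum_{\text{all }i}c_i(t)x_i-t\widetilde\mu.$$
By (18), the next step chooses an available point, with atom $o$ and type $i$, that minimizes the *score*
$$\Big\langle D(t)-\frac{\widetilde\mu}M,\,x_i\Big\rangle+\frac{\|x_i\|^2}{2M}+\frac12\Big\{\frac{n_o}M-\Big(t+\frac1M\Big)\frac{\widetilde n_o}N\Big\}.\tag{21}$$
Here $n_o$ counts the copies of $o$ already selected, and $\widetilde n_o$ counts its copies in the reference sample. The term in braces vanishes outside type $+$.

By (14), the signals $x_\pm$ are orthogonal to all signals other than those of level zero and of types $\pm$. Those types contribute $O(\epsilon)$ to $D$. The first two terms of (21) are therefore $O(\epsilon^2)$ for types $\pm$. With $\eta=C(\log N)/N$, we obtain
$$\text{rare: }|\text{score}-\langle D,x_i\rangle|\le\eta,\qquad\text{types }\pm:\ |\text{score}|\le\eta,\qquad\text{type }\infty:\ \text{score}\ge0.\tag{22}$$

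For $\delta^3\le t\le t_0=1/10$, some atom of type $+$ occurs in both samples and has not yet been selected. Its score is at most $C\epsilon^2-\delta^3/(2N)$. Since $\epsilon^2=\delta^4/N$, it beats every point of type $-$ or $\infty$. The rare points have total mass at most $Cr$. Consequently,
$$\text{up to time }t_0,\text{ the selected points outside type }+\text{ have mass at most }C\delta^3.\tag{23}$$

### B.5 Greedy Selection Follows the Trajectory

Set $\tau_{-1}=0$, $\tau_0=t_0-\delta^2$, and $\tau_l=t_l-\delta s_l$ for $l\ge1$. On $[\tau_{l-1},\tau_l]$, define the deviation
$$W_l(t)=\sum_{i\text{ rare}}(c_i(t)-c_i^l(t))x_i-t(\widetilde\mu-\mu)+\mathbf 1_{\{l=0\}}\big(c_+(t)-c_-(t)-t\big)x_+.$$
By (23), the last two terms have norm and total variation at most $C\delta^3\epsilon$. The Riesz property gives
$$|c_i(t)-c_i^l(t)|\le C(\|W_l(t)\|+\delta^3\epsilon)/r\qquad(i\text{ rare}).\tag{24}$$

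We also have
$$\langle D,x_i\rangle=\langle W_l,x_i\rangle\qquad\text{for types of level at least }l.\tag{25}$$
For $l=0$, this holds because $D-W_0=-(t/t_0)\epsilon Be+c_\infty re'$. For $l\ge1$, it follows from (14), (19) and
$$D-W_l=A^l+(c_+-c_-)x_++c_\infty re'.\tag{26}$$

Call a time $t\in[\tau_{l-1},\tau_l]$ *regular* if
$$\|W_l(t)\|+\delta^3\epsilon\le c_0\,\epsilon_l(t_l-t)/s_l,$$
where $c_0$ is a sufficiently small constant. At a regular time, every type of level at least $l$ is still available, by (20), (24) and statement 1 of Appendix B.4.

A point of type $+$ or $-$ is also available at such a time. Indeed, $N^{-1/2}\log N\le\epsilon_l/r\le rs_l$. Thus the unselected $P$-mass is at least $(1-Cnr)s_l$, whereas by (24) its rare part is at most $Cnrs_l$.

Let $\Pi_l$ be the orthogonal projection onto the span of the signals of level at least $l$. Call a step *late* if it selects a rare point of level below $l$.

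**Lemma 9.** *Suppose that every step in $[t',t'']\subseteq[\tau_{l-1},\tau_l]$ starts at a regular time. Let $\ell$ be the unselected mass of levels below $l$ at time $t'$, and put $\Omega=\|W_l(t')\|+C(\delta^3\epsilon+r\ell)$. Then*
$$\max_{[t',t'']}\|W_l\|\le\Omega,\qquad\frac{\epsilon_l}{ns_lM}\sum_{\text{steps not late}}\|\Pi_lW_l\|\le C\Omega^2.$$

*Proof.* Consider a step that is not late. Let $v$ be the chosen signal if its type is rare, and let $v=0$ otherwise. Put $g=\langle W_l,v\rangle$, and $g_i=\langle W_l,x_i\rangle$ for types of level at least $l$. By (22), (25) and the availability just established,
$$g\le g_i+2\eta\quad\text{for each such }i,\qquad g\le2\eta\,\mathbf 1_{\{v\ne0\}}.$$
Average the first inequalities with weights $2\pi_i\mathbf 1_{\{g_i<0\}}$, whose sum is at most $Cr$, and give the remaining weight to the last inequality. This yields
$$g-\sum_i\pi_ig_i\le-\sum_i\pi_i|g_i|+C\eta(r+\mathbf 1_{\{v\ne0\}}).$$
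The Riesz property gives $\sum_i|g_i|\ge cr\|\Pi_lW_l\|$. Hence, by (20),
$$\Big\|W_l+\frac{v-\sum_i\pi_ix_i}M\Big\|^2\le\|W_l\|^2-\frac{c\,\epsilon_l}{ns_lM}\|\Pi_lW_l\|+\Big\{\frac{C\eta(r+\mathbf 1_{\{v\ne0\}})}M+\frac{Cr^2}{M^2}\Big\}.\tag{27}$$
The terms in braces sum to at most $Cr(\log N)/N\le\delta^6\epsilon^2$.

All other changes in $W_l$ come from late steps or from the last two terms of its definition. Their norms sum to at most $C(r\ell+\delta^3\epsilon)$. The first claim follows by induction, using $\sqrt{(x+y)^2+z}\le\sqrt{x^2+z}+y$ for $x,y,z\ge0$. These other changes add at most $C\Omega^2$ to the squared norm in total, so summing (27) proves the second claim. □

**Lemma 10.** *For $0\le l\le n$, we have $\|W_l(\tau_l)\|\le2\delta^{3/2}\epsilon_l$, and levels $1,\dots,l-1$ are exhausted by time $\tau_l$.*

*Proof.* We apply Lemma 9 one step at a time. In each application, its bound on $\|W_l\|$ implies that the next time is regular.

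For $l=0$, the lemma gives $\|W_0\|\le C\delta^3\epsilon$, which preserves regularity up to $\tau_0$. By (24), from then on each type of level zero satisfies
$$|c_i(t)-m_i|\le C\delta^2\epsilon/r,\qquad\text{unselected mass}\le C\delta^2\epsilon/r.\tag{28}$$

Now let $l\ge1$ and assume the claim for $l-1$. The affine paths $A^{l-1}$ and $A^l$ agree at $t_{l-1}$ and have speed $O(\epsilon_l/s_l)$. Hence $\|W_l(\tau_{l-1})\|\le C\delta\epsilon_l$. By (24) and (28), the unselected mass of levels below $l$ is at most $C\delta\epsilon_l/r$. Lemma 9 therefore applies, with
$$\Omega\le C\delta\epsilon_l,\tag{29}$$
from $\tau_{l-1}$ to the end of the third quarter of stage $l$.

*The previous level is exhausted.* Suppose $l\ge2$. During the second quarter of the stage, (14), (19), (26) and (29) show that points of level $l-1$ have score at most $-cr\epsilon_l$. Points of higher level, and of types $\pm$ and $\infty$, have score at least $-C\delta r\epsilon_l$. While level $l-1$ remains, only levels $0$ and $l-1$ can therefore be selected. Their mass is at most $C\delta\epsilon_l/r=o(s_l)$, so level $l-1$ is exhausted by the middle of the stage.

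*The deviation contracts.* During the third quarter, the selected masses of levels $1,\dots,l-1$ differ from their nominal masses only by sampling error. Together with (28), this gives
$$\|W_l-\Pi_lW_l\|\le C\delta^2\epsilon.$$
At least $cs_lM$ steps in this quarter are not late. If $\|W_l\|>\delta^{3/2}\epsilon_l$ throughout the quarter, Lemma 9 and (29) would give $\delta^{3/2}\epsilon_l^2/n\le C\delta^2\epsilon_l^2$. This is impossible for large $N$, because $n\sqrt\delta\to0$.

Thus $\|W_l\|\le\delta^{3/2}\epsilon_l$ at some time in the third quarter. Restart Lemma 9 there. Of the lower levels only level zero can remain, so (28) gives
$$\|W_l\|\le\delta^{3/2}\epsilon_l+C\delta^2\epsilon\le2\delta^{3/2}\epsilon_l.$$
This is $o(\delta\epsilon_l)$, so regularity persists up to $\tau_l$. □

### B.6 Proof of Theorem 3

By Chebyshev's inequality, we may also assume that $\|\widehat\mu([N])-\mu_{\mathsf M}\|\le N^{-1/2}\log N=o(\epsilon_n)$.

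Suppose first that $k\ge\tau_nM$. By Lemma 10, $S_k$ contains every pool point of type $(Q,n-1)$. The coefficient of $q'_{n-1}$ in the signal part of $\widehat\mu(S_k)-\mu_P$ is therefore at least $\theta rm_{Q,n-1}/2\ge c\epsilon_n$. The Riesz property gives
$$\|\widehat\mu(S_k)-\mu_P\|\ge c\epsilon_n.$$
This case includes $k=k_\theta$, where (1) also gives $\|\widehat\mu(R_k)-\mu_Q\|\ge c\epsilon_n$.

Suppose next that $k<\tau_nM$, so that $\theta-\alpha_k\ge\theta s_n$. The coordinate $e'$ shows that $\|\mu_P-\mu_Q\|\ge r/2$. Since $rs_n\ge\epsilon_n/r$, identity (1) gives
$$T_k\ge\theta rs_n/2-o(\epsilon_n)\ge c\epsilon_n.$$
The theorem now follows from (16) and $1-\kappa<\rho$. □

## C MISSING PROOFS FOR SECTION 3.3

*Proof of Proposition 5.* Centre at $\mu_P$ and define $I$ and $M=|I|$ as in Appendix A.4. Assume $M\ge1$, and put
$$\zeta'=\zeta+\|u\|,\qquad G=M(\|\bar x_I-u\|+\zeta').$$
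Write $A_j=\sum_{i\in S_j}(x_i-u)=a_j+w_j$, with $a_j\in\mathcal L_P$ and $w_j\perp\mathcal L_P$. Let $n_j=|I\setminus S_j|$.

For $j<M$, we have $\sum_{i\in I\setminus S_j}(x_i-u)=Z_j-a_j$, where $Z_j\in\mathcal L_P$ and $\|Z_j\|\le G$. As in Anonymous (2027, Equation (43)), comparison with the average over $I\setminus S_j$ gives
$$\|A_{j+1}\|^2-\|A_j\|^2\le\frac{2\langle a_j,Z_j-a_j\rangle}{n_j}+4\le\frac{G^2-\|a_j\|^2}{n_j}+4.\tag{30}$$
We avoid summing $1/n_j$ over all steps by treating the two kinds of step separately.

A step inside $I$ leaves $w_j$ unchanged, so (30) gives $\|a_{j+1}\|^2\le\max\{\|a_j\|,G\}^2+4$. A step outside $I$ moves $a_j$ by at most $\zeta'$. Therefore
$$\bar a:=\max_{j\le M}\|a_j\|\le2G+2\sqrt M.$$

Exactly $n_M$ of the first $M$ steps lie outside $I$, and $n_j\ge n_M$ for $j\le M$. By (30), each such step increases $\|w_j\|^2$ by at most $G^2/n_M+4+2\zeta'\bar a$. Hence $\|w_M\|^2\le G^2+4M+2G\bar a$, and
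$$k\,\mathrm{err}(S_k)\le C(G+\sqrt M)+2|k-M|.$$
The argument of Appendix A.4 now gives the upper bound.

For the lower bound, let $P$ and $Q$ be point masses at $0$ and $1$. With probability bounded away from zero, the pool contains at most $k_\theta-\sqrt N$ copies of $0$. On that event, $T_{k_\theta}\ge N^{-1/2}$. □

## D LIMITATIONS

**Theoretical limits.** The exponent describes a worst case over $\mathcal C(\beta)$. The pair in Theorem 3 and its dimension change with $N$, so the theorem does not determine the rate for one fixed pair or in one fixed dimension. For $\beta<\pi/2$, we identify the exponent but not the subpolynomial factor. The lower bound is proved for equal sample sizes. The angle condition does not cover general overlapping mixtures. Proposition 5 concerns the two group errors, and makes no claim about the averaged convex-hull distance that Anonymous (2027) also bounds.

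**Stopping rules.** The upper bounds require $\theta$ or a separately justified estimate of it. The lower bound has no such requirement, since it holds simultaneously for all cuts of the greedy ordering.
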